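# Nonuniqueness of Meyer's Discrete Decomposition for Large Images with Gaussian Noise, and Uniqueness for Generic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the decomposition of an $N\times N$ image $f$ defined by
$$\inf\{J(u)+J^*(v/\mu): f=u+v\},$$
where $J$ is the isotropic discrete total variation. Awi and Gupta conjectured that the minimizer is unique. We will show that large noisy images almost never have this property. Fix $\mu>0$ and add Gaussian white noise of any fixed variance to an image with values in $[0,1]$. For large $N$, with probability at least $1-e^{-\kappa N^2}$, the set of minimizers has dimension at least $\kappa N^2$, where $\kappa>0$ is independent of $N$. The same holds for uniformly random images when $\mu$ is below a fixed threshold. Both results persist if the terms of $J$ carry positive weights from a fixed finite set. In contrast, for all positive weights outside an algebraic hypersurface, the minimizer is unique for every image and every $\mu$. Explicit such weights exist arbitrarily close to one.

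## 1. Introduction

Many variational models split an image $f$ into a cartoon $u$, measured by its total variation $J(u)$, and a remainder $v$. Rudin, Osher and Fatemi [12] measure $v$ in $L^2$. To capture textures, Meyer [11] used the polar $J^\circ$ of the total variation instead:
$$\inf\{J(u)+\alpha J^\circ(v): f=u+v\}.\tag{1}$$
Aujol, Aubert, Blanc-Féraud and Chambolle [2] compute such decompositions by minimizing
$$J(u)+J^*(v/\mu)+\frac1{2\lambda}\|f-u-v\|^2,\tag{2}$$
where $J^*$ is the Legendre transform of $J$. Letting $\lambda$ tend to zero leads to the problem:
$$\inf\{J(u)+J^*(v/\mu): f=u+v\}.\tag{3}$$
We will work with $N\times N$ images and with
$$J(u)=\sum_x\omega_x|\nabla u(x)|,$$
where $\nabla$ is the forward difference gradient and the weights $\omega_x$ are positive. The standard model is $\omega\equiv1$. For that model, Awi and Gupta [3] interpreted Problem (3) as a projection onto the polar of a unit ball. They conjectured that its minimizer is unique, and supported this with experiments for $N=16$.

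An exceptional counterexample would leave open whether the model determines the decomposition of a typical image. Our main result, Theorem 4.2, says that it does not. We assume that the weights lie in a fixed finite set, and that each pixel, given the others, has a density bounded below on an interval which is long compared with $\mu$. Then, outside an event of probability $e^{-\kappa N^2}$, the set of minimizers contains a cube of dimension at least $\kappa N^2$ whose side does not shrink as $N\to\infty$. For Gaussian noise this covers every $\mu$ and every variance. Corollary 4.4 gives the corresponding statement for Problem (1).

We will then show that the ambiguity can be removed. By Theorem 4.6, if $\omega$ avoids the zeros of one nonzero polynomial, Problem (3) has a unique minimizer for all $f$ and $\mu$ at once. So does Problem (1), apart from finitely many values of $\alpha$. Changing the stencil does not achieve this: Theorem 5.1 gives nonuniqueness, for some images, for a wide class of translation invariant discretizations.

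In the continuum, Problem (1) is known to have several minimizers for special images and parameters (see [7]). The optimality conditions we use are a discrete form of those of Kindermann and Osher [9]. The closest results to Theorem 4.6 that we know are those of Ali and Tibshirani [1] and of Schneider and Tardivel [13]. They concern polyhedral penalties and a generic design matrix, whereas here the seminorm is not polyhedral and only its weights vary. Sard's theorem is a standard tool for genericity in semi-algebraic optimization (see, for instance, [6]).

The proof of Theorem 4.2 borrows two classical ideas. A dumbbell can have two Cheeger sets (see [10]), and a large random object contains every admissible local pattern many times [8, 14]. The main work is to construct an *open* set of local patterns which forces nonuniqueness *whatever the rest of the image is*. This is Proposition 4.1.

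## 2. Definitions and Notations

**Images and Total Variation:**

(i) Let $\Lambda=\{1,\dots,N\}^2$ and $X=\mathbb R^\Lambda$, with its Euclidean scalar product and norm. We write $\sum a$ for the sum of the values of $a$.

(ii) We set $\nabla u(x)=(u(x+e_1)-u(x),\,u(x+e_2)-u(x))$, where a difference that leaves $\Lambda$ is zero. Away from the border, the adjoint is
$$\nabla^*p(x)=p_1(x-e_1)+p_2(x-e_2)-p_1(x)-p_2(x).$$

(iii) A vector field $p$ is *admissible* if $|p(x)|\le\omega_x$ for all $x$. It *calibrates* $u$ at $x$ if in addition $p(x)\cdot\nabla u(x)=\omega_x|\nabla u(x)|$.

(iv) The gradient at $x$ involves the *triangle* $T_x=\{x,x+e_1,x+e_2\}$. For $E\subset\mathbb Z^2$ we set
$$E^-=\{x:T_x\subset E\},\qquad E^+=\{x:T_x\cap E\ne\emptyset\}.$$
The values of $\nabla^*p$ on $E$ depend only on those of $p$ on $E^+$. In descriptions of sets of pixels, intervals consist of integers.

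**Notations from Convex Analysis:**

(i) Let
$$K=\{v:\langle v,u\rangle\le J(u)\text{ for all }u\}=\{\nabla^*p:p\text{ admissible}\}.$$
The function $J^*$ is zero on $K$ and infinite elsewhere, and $J^\circ$ is the gauge of $K$. Every $v\in K$ satisfies $|v|\le4\max\omega$.

(ii) The subdifferential of $J$ is $\partial J(u)=\{w\in K:\langle w,u\rangle=J(u)\}$.

(iii) The cartoons which solve Problem (3) form the nonempty compact convex set
$$S_\mu(f)=\operatorname{argmin}\{J(u):f-u\in\mu K\}.$$
For every constant $t$ we have
$$S_\mu(f)=t+\mu S_1\big((f-t)/\mu\big).\tag{4}$$

## 3. Optimality Conditions and a Discrete Cheeger Problem

**Lemma 3.1.** *The following statements hold:*

*(i) We have $u\in S_\mu(f)$ if and only if some $w\in\partial J(u)$ satisfies $f-u\in\mu\,\partial J(w)$. The same $w$ then works for every element of $S_\mu(f)$. This is true for any seminorm $J$.*

*(ii) If $p$ is admissible and $\nabla^*p\in\partial J(u)$, then $p$ calibrates $u$ everywhere. In particular, $p=\omega\nabla u/|\nabla u|$ where $\nabla u\ne0$, and $\nabla u=0$ where $|p|<\omega$.*

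*Proof.* (i) A feasible $u$ is optimal if and only if some $w\in\partial J(u)$ satisfies $\langle w,u'-u\rangle\ge0$ for all $u'\in f-\mu K$. This means that $\langle w,f-u\rangle=\mu J(w)$. For another minimizer $u'$ we have
$$\langle w,u'\rangle\le J(u')=\langle w,u\rangle,\qquad\langle w,f-u'\rangle\le\mu J(w)=\langle w,f-u\rangle.$$
Adding shows that both are equalities.

(ii) The numbers $\omega_x|\nabla u(x)|-p(x)\cdot\nabla u(x)$ are nonnegative and their sum is zero. ∎

### 3.1 The Case of a Dumbbell

Until the end of Section 4.2, the weights take values in a finite set $\Theta\subset(0,\infty)$ with extreme values $\omega_{\min}$ and $\omega_{\max}$. Fix an integer $L>72\,\omega_{\max}/\omega_{\min}$. Let $s\ge4L$ be an integer and $Q=[2L,3L-1]\times[0,L-1]$. The *dumbbell* $D$ is the union of the triangles $T_x$ over
$$x\in\big([0,s+4L]\times\{0\}\big)\cup Q\cup(Q+se_1).$$
Its columns $[2L,3L]$ and $[s+2L,s+3L]$ form the two *lobes*. The rest of $D$ is the *corridor*, which lies in rows $0$ and $1$.

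Let $B$ be the rectangle $[-3,s+4L+4]\times[-3,L+3]$ without its upper right pixel, and let
$$U=[-5,s+4L+6]\times[-5,L+5].$$
We call $U$, with its weights, a *site* if
$$\omega_{x+se_1}=\omega_x\quad\text{for all }x\in A:=[0,4L]\times[-1,L].\tag{5}$$
Translates of sites are also called sites. Condition (5) is automatic in the standard model.

**Lemma 3.2.** *The following statements hold:*

*(i) If $x+e_1$ and $x+e_2$ belong to $D$, then $x\in D^-$.*

*(ii) Let $E=D$ or $E=B\setminus D$. Every function supported in $E$ with sum zero equals $\nabla^*\eta$ for some field $\eta$ supported in $E^-$.*

*Proof.* Every column of $D$ is an interval starting at row $0$. This gives (i).

For (ii), by duality it suffices to show that $\nabla u=0$ on $E^-$ forces $u$ to be constant on $E$. For $D$ this holds because the triangles of adjacent pixels overlap.

For $B\setminus D$, the same reason shows that $u$ is constant on the margin of width three along the border of $B$. Let $y\in B\setminus D$ lie outside this margin. One of the pixels $y\pm e_1$ is not in $D$, so one of $T_y$ and $T_{y-e_1}$ lies in $B\setminus D$. This triangle joins $y$ to a pixel one row higher. Repeating the step, we reach the margin. ∎

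Define
$$c=\min\Big\{J(a):\operatorname{supp}a\subset D,\ \sum a=1\Big\}>0.$$
Then $J(a)\ge c\sum a$ for all $a$ supported in $D$. We call $a$ a *Cheeger function* when equality holds. Cheeger functions form a convex cone. They are nonnegative, since
$$c\sum|a|\le J(|a|)\le J(a)=c\sum a.$$

**Lemma 3.3.** *Every site carries two Cheeger functions $a_1,a_2$ with disjoint supports and $\sum a_1=\sum a_2=1$.*

*Proof.* Testing with $\mathbf 1_Q$ gives $c\le4\omega_{\max}/L\le\omega_{\min}/6$. Let $a\neq0$ be a Cheeger function, and let $Z$ be the set of corridor pixels where $a>0$. We will first show that $|Z|<L$.

Compare $a$ with $a_t=a-t\mathbf 1_Z$ for small $t>0$. At most eight triangles meet both $Z$ and a lobe. On each of them the length of the gradient grows by at most $\sqrt2\,t$. On a triangle which misses the lobes we have $a_t=\max(a-t,0)$, so this length does not grow. It drops by at least $t$ if such a triangle contains exactly one pixel of $Z$. Call these triangles *favorable*.

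Let $Z$ have $z_0$ pixels in row $0$ and $z_1$ pixels in row $1$. For $y\in Z$ in row $0$, the triangle $T_{y-e_2}$ is favorable. For $y=(i,1)\in Z$, it is favorable unless $(i,0)\in Z$, or $(i+1,0)\in Z$, or column $i+1$ belongs to a lobe. The number of favorable triangles is therefore at least
$$z_0+\max(z_1-2z_0-2,\,0)\ge(|Z|-2)/3.$$
Hence
$$0\le J(a_t)-c\sum a_t\le t\Big(8\sqrt2\,\omega_{\max}-\omega_{\min}\frac{|Z|-2}3+c|Z|\Big).$$
This gives $|Z|\le72\,\omega_{\max}/\omega_{\min}<L$.

Next, split $a$ along the maximal runs of consecutive columns meeting its support. No triangle meets two runs, so $J$ is additive over the pieces and each piece is a Cheeger function.

A piece $b$ which misses the lobes is supported in rows $0$ and $1$. The vertical differences at rows $-1$ and $1$ then give $J(b)\ge\omega_{\min}\sum b>c\sum b$, which is impossible. So each piece meets a lobe. Since $|Z|<L$, it lies in the columns $[L+1,4L-1]$ or in their translate by $s$.

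By (5), moving one piece to the other lobe gives a second Cheeger function with disjoint support. It remains to normalize both. ∎

## 4. The Decomposition Problem

We will now surround the dumbbell by a pattern of high contrast. The pattern screens the box $B$ from the rest of the image. Inside $B$, it forces the cartoon to be a flat background plus a small mass which may be placed in either lobe.

**Proposition 4.1.** *For every site there exist $f^0:B\to\mathbb R$, $g:U\setminus B\to[-1,1]$ and $\varepsilon,\delta,M_0>0$ with the following property. Consider any grid containing the site, with weights in $\Theta$. Let $f$ be any image such that, for some $M\ge M_0$,*
$$|f-f^0|\le\delta\ \text{ on }B,\qquad|f-Mg|\le\delta M\ \text{ on }U\setminus B.\tag{6}$$
*Then every $u\in S_1(f)$ equals a constant $\beta$ on $B\setminus D$, and $m:=\sum_D(u-\beta)\ge\varepsilon/2$. Moreover, for each $\theta\in[0,1]$, replacing $u$ on $D$ by*
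$$\beta+m\big(\theta a_1+(1-\theta)a_2\big)$$
*gives an element of $S_1(f)$.*

*Proof.* **Step 1: Construction of a dual field.** The linear form $a\mapsto c\sum a$ is bounded by $J$ on functions supported in $D$. By the Hahn–Banach theorem, there is an admissible field $p$ on $D^+$ with $\nabla^*p=c$ on $D$. It calibrates every Cheeger function.

Put $P=D^-$ and $R=(B\setminus D)^-$, so that $B^-$ is the disjoint union of $D^+$ and $R$. We extend $p$ to $U^-$ as follows. On $R$ we choose any values with $|p|<\omega$. We then choose $g:U\to(-1,1)$ which vanishes on $B$ and takes distinct nonzero values on $U\setminus B$, and we set
$$p=\omega\nabla g/|\nabla g|\quad\text{on }U^-\setminus B^-.$$
The function $w=\nabla^*p$ is now defined on every triangle meeting $B$, and $w=c$ on $D$. We claim that the choices can be made so that
$$w(x+e_1)\ne w(x+e_2)\quad\text{for all }x\in B\setminus P.\tag{7}$$
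For each $x$ the condition is open in $(p|_R,g)$, so it suffices to show that it is dense.

Suppose first that $x+e_2\in B$. By Lemma 3.2(i), one of $x+e_1$, $x+e_2$ lies in $B\setminus D$. By Lemma 3.2(ii), a small change of $p$ on $R$ alters $w$ at that pixel and not at the other.

Suppose now that $x+e_2\notin B$. Then $x+2e_2\in U\setminus B$, and we vary $g$ there. Among the values of $p$ which enter (7), only $p(x+e_2)$ changes. Write $\nabla g(x+e_2)=(d_1,d_2)$, where $d_1\ne0$ is fixed and $d_2$ varies. The varying term is a nonzero multiple of $(d_1+d_2)/\sqrt{d_1^2+d_2^2}$, which is constant on no interval. This proves the claim.

**Step 2: Construction of the pattern.** By Lemma 3.2(ii), we may fix $\varepsilon>0$ so small that
$$\operatorname{supp}r\subset D,\quad\sum r=0,\quad\sum|r|\le3\varepsilon\quad\Longrightarrow\quad r=\nabla^*\eta\tag{8}$$
for some admissible $\eta$ supported in $P$.

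On $B^+$, let $q=\omega\nabla w/|\nabla w|$ where $\nabla w\ne0$, and $q=0$ elsewhere. In particular $q=0$ on $P$. On $B$, define
$$u^0=\varepsilon a_1,\qquad f^0=u^0+\nabla^*q.$$
Thus $p$ calibrates $u^0$ on $B^-$, and $q$ calibrates $w$ on $B^+$.

Suppose that no $\delta$ and $M_0$ work. Then there are grids, images $f_n$ satisfying (6) with $\delta_n\to0$ and $M_n\to\infty$, and $u_n\in S_1(f_n)$ for which the conclusion fails. Lemma 3.1 gives admissible fields $p_n,q_n$ with
$$f_n=u_n+\nabla^*q_n,\qquad w_n=\nabla^*p_n,$$
where $p_n$ calibrates $u_n$ and $q_n$ calibrates $w_n$.

Since $|u_n-f_n|\le4\omega_{\max}$, the functions $u_n$ are bounded on $B$, and $u_n/M_n\to g$ on $U$. Hence $p_n\to p$ on $U^-\setminus B^-$. Along a subsequence, $u_n\to\bar u$ on $B$, $p_n\to\bar p$ on $U^-$ and $q_n\to\bar q$ on $B^+$.

Let $\bar w=\nabla^*\bar p$. Then $\bar p$ calibrates $\bar u$ on $B^-$, the field $\bar q$ calibrates $\bar w$ on $B^+$, and
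$$\bar u-u^0=-\nabla^*(\bar q-q)\quad\text{on }B.\tag{9}$$

**Step 3: We have $\bar w=w$.** The field $\bar p-p$ is supported in $B^-$, so $k=\bar w-w$ is supported in $B$. Multiplying (9) by $k$ and summing by parts gives
$$\sum_{B^-}(\bar p-p)\cdot\nabla(\bar u-u^0)+\sum_{B^+}(\bar q-q)\cdot\nabla(\bar w-w)=0.$$
Each term of the second sum equals
$$\big(\omega|\nabla\bar w|-q\cdot\nabla\bar w\big)+\big(\omega|\nabla w|-\bar q\cdot\nabla w\big),$$
and both brackets are nonnegative. The terms of the first sum are nonnegative for the same reason. All brackets therefore vanish, so $q$ calibrates $\bar w$ and $\bar q$ calibrates $w$ on $B^+$. By (7), it follows that
$$\bar q=q\quad\text{on }B\setminus P.\tag{10}$$

Suppose $k\ne0$, and take $x=(i,j)$ in its support with $i+j$ maximal. Then $\nabla k(x)=-k(x)(1,1)\ne0$. If $x\in P$, then $q(x)=0$ forces $\nabla\bar w(x)=0=\nabla w(x)$, a contradiction. If $x\in B\setminus P$, then $\nabla\bar w(x)$, and hence $\nabla k(x)$, is a multiple of $\nabla w(x)$. The two components of $\nabla w(x)$ are then equal, contrary to (7). Thus $k=0$.

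**Step 4: For large $n$, the function $u_n$ is constant on $B\setminus D$.** Consider
$$\tilde p_n=p_n+\tfrac12(p-\bar p)\mathbf 1_{B^-}.$$
By Step 3, $\nabla^*\tilde p_n=w_n\in\partial J(u_n)$. At each pixel where $\tilde p_n\neq p_n$, its limit $(p+\bar p)/2$ is the midpoint of two distinct points of the disc of radius $\omega_x$. This limit lies in the open disc, so $\tilde p_n$ is admissible for large $n$.

On $R$ we have $|p|<\omega$, so $|\tilde p_n|<\omega$ there for large $n$. Lemma 3.1(ii) gives $\nabla u_n=0$ on $R$. By the proof of Lemma 3.2, we may write $u_n=\beta_n+b_n$ on $B$, with $\beta_n$ constant and $b_n$ supported in $D$.

**Step 5: Moving the mass.** Evaluating (9) at $(-1,-1)$ and using (10), we find $\beta_n\to0$. Since $D^+\subset B$ and $q=0$ on $P$, the same two identities give
$$b_n+\nabla^*(q_n\mathbf 1_P)\longrightarrow\varepsilon a_1.\tag{11}$$
The function $\nabla^*(q_n\mathbf 1_P)$ is supported in $D$ and has sum zero. Hence $m_n=\sum b_n\to\varepsilon$.

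Let $b=m_n(\theta a_1+(1-\theta)a_2)$ and $r=b_n+\nabla^*(q_n\mathbf 1_P)-b$. By (11), for large $n$ and all $\theta\in[0,1]$, the function $r$ satisfies the assumptions of (8). Replace $q_n$ on $P$ by the resulting field $\eta$. The new field $\tilde q_n$ is admissible, and
$$\nabla^*\tilde q_n=\nabla^*q_n+b_n-b=f_n-(u_n-b_n+b).$$
So $u_n-b_n+b$ is feasible. Since $u_n$ is constant on $B\setminus D$, we also have
$$J(u_n-b_n+b)-J(u_n)=J(b)-J(b_n)=c\,m_n-J(b_n)\le0.$$
Thus $u_n-b_n+b\in S_1(f_n)$. The whole conclusion holds for large $n$, which is a contradiction. ∎

### 4.1 A Case of Nonuniqueness: Random Images

**Theorem 4.2.** *For every finite set $\Theta\subset(0,\infty)$ there exist $\tau,\nu,N_0>0$ with the following property. Let $N\ge N_0$ and let the weights take values in $\Theta$. Let $f$ be a random image. Assume that, for some $\gamma\in(0,1]$ and some interval $I$ of length $H$,*
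$$\mathbb P\big(f(x)\in E\mid f(y),\ y\ne x\big)\ge\gamma|E|/H\tag{12}$$
*for every pixel $x$ and every Borel set $E\subset I$. Let $0<\mu\le\tau H$ and $\kappa=(\gamma\mu/H)^\nu$.*

*Then, with probability at least $1-e^{-\kappa N^2}$, for every $\mu'\in[\mu,(1+\tau)\mu]$ the set $S_{\mu'}(f)$ contains a box*
$$\Big\{u+\sum_{k=1}^dt_kh_k:|t_k|\le1\Big\},\qquad d\ge\kappa N^2,$$
*where the $h_k$ have disjoint supports and $\|h_k\|\ge\tau\mu$.*

*Proof.* Among the translates $A+4Lje_1$ with $0\le j\le|\Theta|^{|A|}$, two carry the same weights. Hence every square of side
$$n_0=4L\big(|\Theta|^{|A|}+1\big)+12$$
contains a site. For $N\ge n_0$, we obtain $\ell\ge N^2/(4n_0^2)$ disjoint sites.

Up to translation, these sites belong to a finite family depending only on $\Theta$. We may therefore take common constants $\delta\le1$ and $M_0$ in Proposition 4.1, a common lower bound $\varepsilon_0$ for $\varepsilon$, and a common upper bound $C_0\geq1$ for $|f^0|$. Set
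$$\tau=\min\Big\{\frac\delta{4C_0},\ \frac1{8M_0},\ \frac{\varepsilon_0}{2n_0}\Big\}.$$

Let $t$ be the midpoint of $I$. Call a site *active* if
$$|f-t-\mu f^0|\le\delta\mu/2\ \text{ on }B,\qquad|f-t-Hg/4|\le\delta H/4\ \text{ on }U\setminus B.$$
Each pixel is thus required to lie in a subinterval of $I$ of length at least $\delta\mu$. Reveal the pixels one at a time. By (12), each site is active with conditional probability at least
$$\pi=(\gamma\delta\mu/H)^{n_0^2},$$
given the preceding sites. The number of active sites therefore dominates a binomial variable with parameters $\ell$ and $\pi$. By Chernoff's inequality, it is at least $\pi\ell/2$ with probability at least $1-e^{-\pi\ell/8}$. Since $\gamma\mu/H\le1/4$, we can choose $\nu=\nu(\Theta)$ so that $\kappa N^2\le\pi\ell/8$.

Let $\mu'\in[\mu,(1+\tau)\mu]$. At every active site, $(f-t)/\mu'$ satisfies (6) with $M=H/(4\mu')\ge M_0$. Starting from any minimizer, apply (4) and Proposition 4.1 at the active sites in turn. A replacement at one site leaves the others unchanged. We obtain a box of minimizers with
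$$h_k=\mu'm_k(a_1-a_2)/2$$
at the $k$-th active site. Finally, $\sum|h_k|\ge\mu\varepsilon_0/2$, so $\|h_k\|\ge\mu\varepsilon_0/(2n_0)\ge\tau\mu$. ∎

**Corollary 4.3.** *Let the weights lie in $\Theta$, for instance $\omega\equiv1$, and let $N\ge N_0$.*

*(i) If $0<\mu\le\tau$, the images $f\in[0,1]^{N\times N}$ with $\dim S_\mu(f)<\mu^\nu N^2$ form a set of Lebesgue measure at most $e^{-\mu^\nu N^2}$.*

*(ii) For all $\mu,\sigma>0$ there is $\kappa=\kappa(\mu,\sigma,\Theta)>0$ with the following property. If $f$ is obtained by adding independent $\mathcal N(0,\sigma^2)$ variables to an image in $[0,1]^{N\times N}$, then $\dim S_\mu(f)\ge\kappa N^2$ with probability at least $1-e^{-\kappa N^2}$.*

*Proof.* For (i), take $I=[0,1]$ and $\gamma=1$. For (ii), take $I=[0,\mu/\tau]$. On this interval the densities of the pixels have a common positive lower bound. ∎

We turn to Problem (1), with $f$ as in Corollary 4.3(ii). Almost surely $\nabla f(x)\ne0$ for all $x\ne(N,N)$, so $J$ has a gradient $w_f$ at $f$. Put $\alpha_*=J(w_f)$.

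**Corollary 4.4.** *Let the weights and $f$ be as in Corollary 4.3(ii), and fix $\epsilon\in(0,1/2)$. There is $\kappa=\kappa(\epsilon,\sigma,\Theta)>0$ such that, for large $N$, the following statements hold with probability at least $1-e^{-\kappa N^2}$:*

*(i) For all $\alpha>\alpha_*$, the only minimizer of Problem (1) is $(f,0)$.*

*(ii) For all $\alpha\in[\epsilon\alpha_*,(1-\epsilon)\alpha_*]$, its set of minimizers has dimension at least $\kappa N^2$.*

*Proof.* Statement (i) follows from
$$J(f-v)\ge J(f)-\langle w_f,v\rangle\ge J(f)-\alpha_*J^\circ(v).\tag{13}$$

For (ii), we will use three events. For large $N$, each fails with probability exponentially small in $N^2$.

(a) We have $J(f)\le CN^2$. This follows from $J(f)\le4\omega_{\max}\sum|f|$.

(b) We have $\alpha_*\ge\kappa_1N^2$. Indeed, if an interior pixel $x$ is a strict local maximum of $f$, then $w_f(x)\ge\omega_{\min}$. If $x+e_1$ is an interior strict local minimum, then $w_f(x+e_1)\le-\omega_{\min}$. Such pairs occur independently in disjoint $4\times3$ blocks, with probability bounded below.

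(c) Given $\theta>0$, there is $d>0$ such that $|\nabla f|\le d$ at no more than $\theta N^2$ pixels. This holds because the conditional densities of the pixels are bounded above.

Choose $v_0\in\partial J(w_f)$, so that $J^\circ(v_0)\le1$ and $|\nabla v_0|\le C$. The remainder in the first order expansion of $|y+z|$ at $y$ is at most $\min\{2|z|,\,|z|^2/(2|y|)\}$. By (c), for $t>0$,
$$J(f-tv_0)\le J(f)-t\alpha_*+CN^2(\theta t+t^2/d).$$
Choose $\theta$, then $d$, then $t$, all independent of $N$, so that the last term is at most $t\epsilon\kappa_1N^2/2$. For $\alpha\le(1-\epsilon)\alpha_*$, the minimum in (1) is then at most $J(f)-t\epsilon\alpha_*/2$.

Let $(u,v)$ be a minimizer and $\mu=J^\circ(v)$. By (13), $\mu\ge t\epsilon/2$. Since $\alpha\mu\le J(f)$ and $\alpha\ge\epsilon\alpha_*$, we also have $\mu\le C/(\epsilon\kappa_1)$.

This fixed range is covered by finitely many intervals $[\mu_j,(1+\tau)\mu_j]$, and Theorem 4.2 applies to each of them. Every element of $S_\mu(f)$ gives a minimizer of (1), which proves (ii). ∎

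**Remark 4.5.** (i) The set $S_\mu(f)$ always has dimension at most $N^2$ and diameter at most $8\omega_{\max}\mu N$. Theorem 4.2 attains both orders in $N$.

(ii) The constants come from a compactness argument and are not explicit. The theorem says nothing about small grids such as the one tested in [3].

(iii) For pixels confined to $[0,1]$ and $\mu>\tau$, we do not know whether nonuniqueness is typical.

### 4.2 A Case of Uniqueness: Generic Weights

We now let the weights vary in $(0,\infty)^\Lambda$. We will use the Tarski–Seidenberg theorem [5]: a set defined by a first order formula in polynomial inequalities is semi-algebraic, with rational coefficients if the formula has rational coefficients.

**Theorem 4.6.** *For every $N\geq2$ there is a nonzero polynomial $\Delta$ in $N^2$ variables, with rational coefficients, such that the following statements hold for all positive weights with $\Delta(\omega)\ne0$:*

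*(i) Problem (3) has a unique minimizer for every $f\in X$ and every $\mu>0$.*

*(ii) For every $\alpha>0$ outside a finite set depending only on $\omega$, Problem (1) has a unique minimizer for every $f\in X$.*

*Proof.* (i) Let $\mathcal B$ be the set of weights for which (i) fails. It is semi-algebraic with rational coefficients. It suffices to show that $\mathcal B$ has measure zero. Indeed, let $\Delta$ be the product of the nonzero polynomials in a description of $\mathcal B$. Membership in $\mathcal B$ is locally constant where $\Delta\ne0$, so a null set $\mathcal B$ lies in $\{\Delta=0\}$.

Let $\omega\in\mathcal B$, and let $u_1\ne u_2$ belong to some $S_\mu(f)$. Take $w=\nabla^*p$ as in Lemma 3.1 and write $f-u_i=\mu\nabla^*q_i$, with $p,q_1,q_2$ admissible. Put
$$h=u_1-u_2,\qquad F=\{\nabla w=0\},\qquad E=\{\nabla h\ne0\}.$$
The set $E$ is nonempty, because $h\ne0$ and $\sum h=0$. As $p$ calibrates both $u_1$ and $u_2$, there are signs $\sigma_x=\pm1$ such that
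$$p(x)=\sigma_x\omega_x\frac{\nabla h(x)}{|\nabla h(x)|}\quad\text{for }x\in E.\tag{14}$$
As $q_1$ and $q_2$ calibrate $w$, they agree outside $F$. Hence $h$ belongs to the space
$$V=\{\nabla^*\eta:\operatorname{supp}\eta\subset F\}\cap\{k:\nabla k=0\text{ outside }E\}.$$
This space depends only on $E$ and $F$, and it is orthogonal to $w$.

The function
$$\Phi(k)=\sum_{x\in E}\sigma_x\omega_x|\nabla k(x)|$$
is smooth on the open subset of $V$ where $\nabla k$ has no zero in $E$. By (14), $d\Phi(h)k=\langle w,k\rangle=0$ for all $k\in V$. Taking $k=h$ gives $\Phi(h)=0$.

Fix $y\in E$ and define, on the same open set,
$$\Psi(k)=\omega_y-\sigma_y\frac{\Phi(k)}{|\nabla k(y)|}=-\sigma_y\sum_{x\in E\setminus\{y\}}\sigma_x\omega_x\frac{|\nabla k(x)|}{|\nabla k(y)|}.$$
The first expression shows that $h$ is a critical point of $\Psi$ with value $\omega_y$. The second shows that $\Psi$ does not depend on $\omega_y$.

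Once $E,F,\sigma,y$ and the other weights are fixed, Sard's theorem thus confines $\omega_y$ to a null set. For given $E,F,\sigma,y$, the set of weights obtained in this way is semi-algebraic, hence measurable, and it is null by Fubini's theorem. There are finitely many choices of $E,F,\sigma,y$, so $\mathcal B$ is null.

(ii) By (i), two minimizers of (1) with the same value of $J^\circ(v)$ coincide. Consider the set of $\alpha$ for which some image has minimizers $(u_i,v_i)$ with
$$t=J^\circ(v_2)-J^\circ(v_1)>0.$$
It is a semi-algebraic subset of $\mathbb R$, so it is finite if it is null.

Since $v_2\ne0$, optimality gives $w=\nabla^*p\in\partial J(u_2)$ with $J(w)=\alpha$ and $\langle w,v_2\rangle=\alpha J^\circ(v_2)$. The minimum value is therefore $\langle w,f\rangle$. This forces $\langle w,u_1\rangle=J(u_1)$ and $\langle w,v_1\rangle=\alpha J^\circ(v_1)$.

Define $h,E,F,\sigma,\Phi$ as before, and let $\Phi'(k)=\sum_{x\notin F}\omega_x|\nabla k(x)|$. Since $h=v_2-v_1$, Lemma 3.1(ii) gives
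$$\langle w,k\rangle=d\Phi(h)k\ \text{ if }\nabla k=0\text{ outside }E,\qquad\langle h,k'\rangle=t\,d\Phi'(w)k'\ \text{ if }\nabla k'=0\text{ on }F.$$
In particular, $\Phi(h)=\langle h,w\rangle=t\alpha$ and $\Phi'(w)=\alpha$. On the product of these two subspaces, consider
$$(k,k')\mapsto\frac{\Phi(k)\,\Phi'(k')}{\langle k,k'\rangle}.$$
This function is smooth near $(h,w)$. The identities above say that $(h,w)$ is a critical point with value $\alpha$. There are finitely many such functions, and Sard's theorem completes the proof. ∎

**Corollary 4.7.** *Number the pixels $x_0,\dots,x_{N^2-1}$, let $\epsilon>0$ be rational, and set*
$$\omega_{x_k}=\exp\big(\epsilon\,2^{k/N^2}\big)\in(1,e^{2\epsilon}).$$
*Then Problem (3) has a unique minimizer for all $f$ and $\mu>0$. It depends continuously on $(f,\mu)$, and minimizers of (2) converge to it as $\lambda\to0$.*

*Proof.* The exponents are algebraic and linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem [4], the weights are algebraically independent, so $\Delta(\omega)\ne0$.

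Continuity follows from uniqueness and the compactness of $K$. Minimizers of (2) satisfy $v\in\mu K$, $\|f-u-v\|^2\le2\lambda J(f)$ and $J(u)\le\min_{f-\mu K}J$. They are therefore bounded as $\lambda\to0$, and every limit point solves (3). ∎

## 5. Other Discretizations

We will finish by showing that uniqueness for all images also fails for other local translation invariant schemes. Let $W\subset\mathbb Z^2$ be a finite set containing $0,e_1,e_2$. We call its translates *windows*. Let $\varphi$ be a seminorm on $\mathbb R^W$ which vanishes exactly on the constants and satisfies
$$\varphi(|a|)\le\varphi(a),\qquad\varphi(\max(a-t,0))\le\varphi(a)\quad\text{for }t\ge0.\tag{15}$$
In this section we take
$$J(u)=\sum_{x+W\subset\Lambda}\varphi\big(u(x+\cdot)\big)+J_\partial(u),$$
where $J_\partial$ is any seminorm involving only pixels within a fixed distance of the border. This class includes the isotropic and anisotropic schemes and linear finite elements on a regular triangulation.

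**Theorem 5.1.** *For every such scheme there is $\kappa>0$ such that, for all large $N$ and all $\mu>0$, some image $f$ satisfies $\dim S_\mu(f)\ge\kappa N^2$.*

*Proof.* Constants $C$ will depend only on $W$ and $\varphi$. Suppose $W\subset[-r,r]^2$. Put $n=10r$ and $\zeta(i)=\operatorname{dist}(i,2n\mathbb Z)$, and let $L$ be a large multiple of $2n$. With $Q$ as before, define a dumbbell with a zigzag corridor by $D=\Gamma+W$, where
$$\Gamma=\{(i,j):0\le i\le8L,\ j-\zeta(i)\in\{0,1\}\}\cup Q\cup(Q+4Le_1).$$
Its lobes are the columns meeting $Q+W$ or $Q+4Le_1+W$. Define $c$ and Cheeger functions as in Section 3.1. Then $c\le C/L$, and Cheeger functions are nonnegative by (15).

Splitting as in Lemma 3.3, we obtain a nonzero Cheeger function $a$ whose successive occupied columns are at most $2r$ apart. A *tooth* is a block of columns $[2nk,2n(k+1)-1]$ which misses the lobes. Suppose that the support of $a$ crosses $m$ consecutive teeth, and let $Z$ be its part in these teeth. Then $|Z|\le Cm$, and $|j-\zeta(i)|\le3r$ for $(i,j)\in Z$.

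Order the pixels by row and then by column. Let $y=(i,j)$ be the largest pixel of $Z$ in one tooth. Some pixel of $Z$ lies within $r$ columns of the middle of the tooth, so $j\ge n-4r$ and $\zeta(i)\ge3r$. The window whose smallest pixel is $y$ therefore stays in the tooth, and it meets the support of $a$ only at $y$.

Replace $a$ by $a-t\mathbf 1_Z$ with $t>0$ small. The terms of these $m$ windows each drop by at least $t/C$. By (15), no term within the $m$ teeth grows. The windows at the two ends add at most $Ct$. Hence
$$0\le-m/C+C+c|Z|,$$
so $m\le C$ once $L$ is large.

If $a$ missed the lobes, its support would have at most $C$ pixels. This would give $J(a)\ge\sum a/C>c\sum a$ for large $L$. Thus $a$ is supported within $C$ columns of one lobe. Translating it to the other lobe gives Cheeger functions $a_1,a_2$ with disjoint supports and equal sums.

Place at least $\kappa N^2$ copies $D_k$ of $D$ in the grid, far from each other and from the border, with corresponding functions $a_1^k,a_2^k$. By the Hahn–Banach theorem, some $w\in K$ equals $c$ on every copy. Then $w\in\partial J(u)$ for every nonnegative combination $u$ of the $a_i^k$.

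Choose $v\in\partial J(w)$ as a sum of subgradients of the terms of $J$, taking zero for each window on which $w$ is constant. For such a window, every small vector with sum zero is also a subgradient. The windows covering $D_k$ overlap in a connected way. Consequently $v-h\in\partial J(w)$ for all sufficiently small
$$h=\sum_kt_k(a_1^k-a_2^k).$$
Set $u=\sum_k(a_1^k+a_2^k)$ and $f=u+\mu v$. By Lemma 3.1(i), we have $u+\mu h\in S_\mu(f)$ for all such small $h$. ∎
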